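# Worst Cases of the Taxicab Best-Worst Method: Optimal Ratios and the Consistency Index

Claude

*Autonomous unpublished manuscript*

## Abstract

The taxicab best-worst method derives criteria weights by minimizing the total deviation of weight ratios from pairwise comparisons. Its optimal best-to-worst ratio need not be unique, and its consistency index has been tabulated for up to 15 criteria by mixed-integer programming. This article asks how ambiguous and how inconsistent a system of comparisons can be when the best-to-worst comparison is $m$ and all comparisons lie in $\{1,\ldots,m\}$. We determine exactly which sets occur as the set of optimal ratios. Each consists of one interval, possibly a single point, followed by isolated perfect squares. There are at most $m$ components, and this bound is attained. We then show that the consistency index for $n\ge m+2$ criteria equals
$$m(m-1)+\frac23\Big(m-\prod_{j=1}^{m-1}\frac{4j+1}{4j+3}\Big)(n-m-2)$$
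up to an error smaller than $\frac43(m-1)$, and that the error is eventually periodic in $n$. The most inconsistent systems are identified up to a bounded number of criteria. For large $n$ they use every grade of the scale, in explicit proportions. Numerical examples illustrate the results.

## 1 Introduction

A multi-criteria decision usually requires numerical weights for the criteria, and these are often estimated from pairwise comparisons. In the Best-Worst Method (BWM) of Rezaei [1], the decision-maker names the most and the least important criterion and compares every criterion with these two. The answers rarely agree with a single weight set, so the weights are chosen to minimize a distance between their ratios and the answers. The original model uses the largest deviation and can have many optimal solutions [2].

Amiri and Emamat [3] proposed the sum of the deviations instead, with the aim of obtaining a unique solution. Ratandhara and Kumar [4] analyzed this model under the name taxicab BWM. They reduced it to the minimization of a function of one variable, the ratio of the best weight to the worst weight. Their examples show that the optimal ratio can be a single number, one of two numbers, or any number in an interval. They also formulated a mixed-integer program for the Consistency Index (CI), which is the largest possible optimal deviation, and solved it for up to 15 criteria.

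These results handle any given input, but they do not describe the worst inputs. In this work we ask how ambiguous and how inconsistent a system of comparisons can be. Both parts of the question turn on the square roots in the reduced objective. Their irrationality prevents most ties between ratios, while their concavity allows separated ties at perfect squares. The most inconsistent large systems are those in which all the squares tie up to a bounded amount. Our main results are as follows.

- We give a necessary and sufficient condition for a set to be the set of optimal ratios (Theorem 2). In particular, the largest possible number of isolated optimal ratios equals the best-to-worst comparison value.
- We obtain the growth rate of the CI in closed form, with an explicit error bound that holds for every number of criteria (Theorem 3). We do the same for a continuous scale (Theorem 4).
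- We identify the most inconsistent systems up to a bounded number of criteria, and prove that the CI is eventually a linear function plus a periodic one (Theorem 5).

Section 2 discusses earlier work, and Section 3 recalls the model. Section 4 states the results and gives examples. Section 5 concludes. The proofs are collected in the Appendix.

## 2 Literature Review

Two themes are relevant here: the multiplicity of optimal weights, and the largest inconsistency that a scale permits. Table 1 lists the related work on the BWM.

**Table 1.** Related theoretical results on the BWM

| Model or concept | Contribution |
|---|---|
| Nonlinear BWM [1, 2] | Defined the CI as a worst-case deviation and described multiple optima by interval weights |
| Analytical frameworks [5, 6] | Solved the nonlinear and the multiplicative models in closed form |
| Consistency thresholds [7] | Derived acceptance thresholds from ordinal consistency |
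| Logarithmic least squares [8] | Gave conditions under which the best and worst criteria keep their ranks |
| Goal programming [3] | Introduced the total deviation objective |
| Taxicab BWM [4] | Reduced the model to one variable, exhibited multiple optima, and computed the CI and thresholds for small sizes |

For complete comparison matrices, Bozóki [9] computed least squares instances with several global minima. Aupetit and Genest [10] bounded the Perron eigenvalue on a bounded scale, and Kułakowski [11] determined the most inconsistent ordinal comparisons with ties. The dependence of consistency indices on the matrix size is studied in [12]. These results concern other objectives. To our knowledge, the strongest previous results on our question are the examples and the table of [4].

We use two classical ideas. The first is to certify the value of a matrix game by a mixed strategy for each player [13]. The second, due to Gomory [14], is that an integer program eventually differs from its linear relaxation by a periodic term. Our program has irrational coefficients, and we prove its periodicity directly.

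## 3 Basic Concepts and the Taxicab Best-Worst Method

This section fixes the notation and recalls the reduction obtained in [4].

### 3.1 Preliminaries

There are $n\ge3$ criteria. The best is $B$, the worst is $W$, and $D$ denotes the set of the other $n-2$ criteria. A Pairwise Comparison System (PCS) consists of the values $a_{BW}$ and $a_{Bi},a_{iW}$ for $i\in D$.

Throughout, $m=a_{BW}\ge2$ is an integer. As in the consistency analysis of [4], all comparisons lie in $\{1,\ldots,m\}$ unless stated otherwise. Saaty's scale corresponds to $m\le9$, but we do not restrict $m$.

**Definition 1.** The *type* of $i\in D$ is the pair $(a_i,b_i)=(\min\{a_{Bi},a_{iW}\},\max\{a_{Bi},a_{iW}\})$. The number of criteria of type $(a,b)$ is denoted by $n_{a,b}$.

### 3.2 Taxicab BWM

The taxicab BWM minimizes
$$\sum_{i\in D}\Big(\Big|\frac{w_B}{w_i}-a_{Bi}\Big|+\Big|\frac{w_i}{w_W}-a_{iW}\Big|\Big)+\Big|\frac{w_B}{w_W}-m\Big|$$
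over positive weights with sum 1. The minimum is denoted by $\epsilon^*$.

**Definition 2.** The *optimal ratio set* $\Omega$ of a PCS is the set of values of $w_B/w_W$ over all optimal weight sets.

**Definition 3** [1, 4]. The consistency index $\mathrm{CI}_m(n)$ is the largest value of $\epsilon^*$ over all PCSs with $n$ criteria and $a_{BW}=m$. The consistency ratio of a PCS is $\mathrm{CR}=\epsilon^*/\mathrm{CI}_m(n)$.

We call a PCS *extremal* if $\mathrm{CR}=1$. For $1\le a\le b$ and $x>0$, let
$$f_{a,b}(x)=\begin{cases}|a-x/b|&\text{if }x\le b^2,\\ 2\sqrt x-a-b&\text{if }x\ge b^2,\end{cases}\qquad f(x)=|x-m|+\sum_{i\in D}f_{a_i,b_i}(x).\tag{1}$$
The function $f_{a,b}$ is continuous, vanishes at $ab$, and satisfies
$$f_{a,b}'(x)=-\frac1b\quad(x<ab),\qquad f_{a,b}'(x)=\frac1{\max\{b,\sqrt x\}}\quad(x>ab).\tag{2}$$
So it is affine and decreasing on $(0,ab]$, concave and increasing on $[ab,\infty)$, and strictly concave on $[b^2,\infty)$.

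**Theorem 1** [4, Section 4.1]. *Let the comparisons be real numbers in $[1,m]$. Then $\epsilon^*=\min_{x>0}f(x)$, and $\Omega$ is the set of minimizers of $f$, which lies in $[1,m^2]$. Each $x\in\Omega$ corresponds to exactly $2^{u(x)}$ optimal weight sets, where $u(x)$ is the number of $i\in D$ with $a_i=b_i>\sqrt x$.*

A short proof is included in the Appendix for completeness.

## 4 Analytical Framework

We first classify the optimal ratio sets, then estimate the CI, and finally describe the extremal PCSs. Two identities let us handle the term $|x-m|$ in (1). For $1\le x\le m^2$,
$$|x-m|=m\,f_{1,m}(x),\tag{3}$$
$$|x-m|+m\,f_{m,m}(x)=m(m-1)+2\max\{m-x,0\}.\tag{4}$$
By (3), the best-to-worst comparison has exactly the effect of $m$ criteria of type $(1,m)$.

### 4.1 Classification of optimal ratio sets

For a given PCS, put
$$K=\{a_ib_i:i\in D\}\cup\{m\},\qquad \beta=\min_{i\in D}b_i.$$
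The first proposition slightly sharpens the description of the minimizers in [4] and rests on the same concavity argument.

**Proposition 1.** *Every $x\in\Omega\setminus K$ is an interior point of $\Omega$ and satisfies $x<\beta^2$. In particular, $\min\Omega\in K$.*

The second proposition is arithmetic.

**Proposition 2.** *Let $x<y$ be integers with $f(x)=f(y)$ and $y>\beta^2$. Then $y$ is a perfect square. If $x>\beta^2$, then $x$ is also a perfect square.*

These two facts lead to necessary conditions on $\Omega$, which turn out to be sufficient.

**Theorem 2.** *A set is the optimal ratio set of some PCS with $a_{BW}=m$ if and only if it has the form*
$$[\ell,r]\cup\{s_1^2,\ldots,s_k^2\},\qquad k\ge0,$$
*where the following conditions hold.*

1. *$\ell\le r$ are positive integers, each of which has a divisor in $[\sqrt r,m]$.*
2. *$m$ does not lie in the open interval $(\ell,r)$.*
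3. *The $s_j$ are integers with $\lceil\sqrt r\,\rceil<s_1<\cdots<s_k\le m$.*

The number of components is $1+k\le1+m-\lceil\sqrt r\,\rceil$, which gives the following.

**Corollary 1.** *The set $\Omega$ has at most $m$ connected components, with equality exactly when $\Omega=\{1,4,\ldots,m^2\}$. Every nonempty subset of $\{1,4,\ldots,m^2\}$ occurs as an optimal ratio set.*

For instance, let $m=9$. The sets $\{6,16\}$ and $[12,30]\cup\{49,81\}$ occur, whereas $\{6,15\}$, $\{6,9\}$, $[8,10]$ and $[10,30]$ do not. For $\lceil\sqrt r\,\rceil=1,\ldots,9$, the numbers of permitted pairs $(\ell,r)$ are $1,6,25,20,45,63,70,50,17$. Each pair allows $2^{9-\lceil\sqrt r\rceil}$ choices of squares, so there are exactly 4885 optimal ratio sets.

### 4.2 Consistency index

The CI is a max-min problem in which one player chooses the types and the other chooses the ratio. The next proposition shows that, apart from rounding, the first player needs only the types $(b,b)$.

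**Proposition 3.** *Let $1\le a<b$ be real. Then $2f_{a,b}(x)\le f_{a,a}(x)+f_{b,b}(x)$ for all $x\ge1$, and the inequality is strict at $x=1$.*

This leads to the $m\times m$ game with payoff $f_{b,b}(t^2)$, which can be solved explicitly. Define $\pi_0=1$ and
$$\pi_t=\prod_{j=1}^t\frac{4j+1}{4j+3},\qquad \gamma_m=\frac23\,(m-\pi_{m-1}).\tag{5}$$
Let $P_0=Q_0=0$ and $P_m=Q_m=1$, and for $1\le t\le m-1$ let
$$P_t=\frac{2t+1}{4t+3}\cdot\frac{\pi_{m-1}}{\pi_t},\qquad Q_t=\frac23\Big(1-\frac{\pi_t}{4t+1}\Big).\tag{6}$$
Put $p_t=P_t-P_{t-1}$ and $q_t=Q_t-Q_{t-1}$ for $1\le t\le m$, and let $F=\sum_{b=1}^mp_bf_{b,b}$.

**Proposition 4.** *The vectors $p$ and $q$ are probability vectors with positive entries, and the following statements hold.*

1. *$F(x)\ge\gamma_m$ on $[1,m^2]$, with equality exactly at $x=1,4,\ldots,m^2$.*
2. *$\sum_{t=1}^mq_tf_{b,b}(t^2)=\gamma_m$ for $b=1,\ldots,m$.*

Now define
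$$\Lambda_m(n)=m(m-1)+\gamma_m(n-m-2),\qquad\theta_m=2\sum_{t^2<m}q_t(m-t^2).$$

**Theorem 3.** *The following statements hold for every $m\ge2$.*

1. *If $3\le n\le m+2$, then $\mathrm{CI}_m(n)=(m-1)(n-2)$.*
2. *If $n\ge m+2$, then*
$$\Lambda_m(n)-(m-1)\le\mathrm{CI}_m(n)\le\Lambda_m(n)+\theta_m,\qquad\text{where }\theta_m<\tfrac43(m-1).$$
3. *$\mathrm{CI}_m(m+3)\le m(m-1)+2\sqrt m-2$.*

For $m\le9$, statement 1 can be seen in the table of [4]. Statement 2 shows that the growth rate then falls from $m-1$ to $\gamma_m$ per criterion. Its error terms are comparable to the contribution of a single criterion, however large $n$ is. The upper bound is attained in Example 3. The order of the lower error term cannot be improved, since statement 3 gives $\Lambda_m(m+3)-\mathrm{CI}_m(m+3)\ge\frac23m-2\sqrt m$.

**Table 2.** The constants for Saaty's scale

| $m$ | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 9 |
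|---|---|---|---|---|---|---|---|---|
| $\gamma_m$ | 0.8571 | 1.6104 | 2.3290 | 3.0312 | 3.7242 | 4.4113 | 5.0944 | 5.7747 |
| $\theta_m$ | 1.1429 | 2.2857 | 3.4286 | 4.6753 | 5.9221 | 7.1688 | 8.4156 | 9.6623 |

As a check, $\Lambda_9(15)\approx95.10$, while [4] reports $\mathrm{CI}_9(15)=96$.

On a continuous scale, the product in (5) is replaced by $1/\sqrt m$.

**Theorem 4.** *Let $\overline{\mathrm{CI}}_m(n)$ be the supremum of $\epsilon^*$ when $a_{Bi}$ and $a_{iW}$ range over the real interval $[1,m]$. For $n\ge m+2$,*
$$-(m-1)\le\overline{\mathrm{CI}}_m(n)-m(m-1)-\frac23\Big(m-\frac1{\sqrt m}\Big)(n-m-2)\le\frac43(m-1).$$

### 4.3 The most inconsistent systems

Both extremal PCSs displayed in [4] use only the types $(1,1)$ and $(m,m)$. For $m\ge3$, this pattern does not persist.

**Theorem 5.** *For each $m\ge2$ there are constants $M$ and $n_0$, depending only on $m$, such that the following statements hold.*

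1. *Every extremal PCS satisfies $\sum_{a<b}n_{a,b}\le M$ and $|n_{b,b}-p_bn|\le M$ for $b=1,\ldots,m$.*
2. *Every extremal PCS satisfies $f(t^2)\le\epsilon^*+M$ for $t=1,\ldots,m$. If $n\ge n_0$, then its optimal ratios are all perfect squares, and so $\mathrm{CI}_m(n)$ is rational.*
3. *Let $T$ be the least common denominator of $p_1,\ldots,p_m$. Then $\mathrm{CI}_m(n+T)=\mathrm{CI}_m(n)+\gamma_mT$ for all $n\ge n_0$.*

For $m=9$, the limiting proportions of the types $(1,1),\ldots,(9,9)$ are approximately
$$0.203,\ 0.060,\ 0.049,\ 0.042,\ 0.037,\ 0.034,\ 0.032,\ 0.029,\ 0.514.$$

### 4.4 Numerical examples

By Proposition 1, $\epsilon^*$ is found in each example by evaluating $f$ on $K$.

**Example 1.** Let $m=9$, $n_{2,2}=5$ and $n_{3,3}=3$, so that $n=10$. Then $K=\{4,9\}$ and $f(4)=f(9)=10$, and $\Omega=\{4,9\}$. There are $2^3+1=9$ optimal weight sets. In each of them, $B$ has the strictly largest weight and $W$ the strictly smallest. Moreover, $\mathrm{CR}=10/64$ is below the threshold $0.2394$ given in [4]. Thus separated optimal ratios occur for admissible data, and the best-worst ordering need not decide between them.

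**Example 2.** Let $m=3$, $n_{1,2}=9$, $n_{2,2}=1$ and $n_{3,3}=15$. Then $K=\{2,3,4,9\}$, $f(2)=37$ and $f(3)=f(4)=f(9)=35$. The function $f$ is affine on $[3,4]$ and strictly concave on $[4,9]$. Hence $\Omega=[3,4]\cup\{9\}$.

**Example 3.** Let $m=3$ and $(n_{1,1},n_{2,2},n_{3,3})=(32,8,51)$, so that $n=93$. Then
$$f(1)=f(4)=f(9)=150<42+64\sqrt3=f(3).$$
Since $\gamma_3=124/77$ and $\theta_3=16/7$, the upper bound of Theorem 3 is also 150. Therefore $\mathrm{CI}_3(93)=150$. This PCS is extremal, and $\Omega=\{1,4,9\}$ has the largest possible number of components.

**Example 4.** Let $m=9$ and $n=19$. With $k$ criteria of type $(1,1)$ and $17-k$ of type $(9,9)$, we have
$$\epsilon^*\le\min\{f(9),f(81)\}=\min\{136-4k,\ 72+16k\}\le120.$$
The PCS with $n_{1,1}=3$, $n_{7,7}=1$ and $n_{9,9}=13$ has $K=\{1,9,49,81\}$. The values of $f$ there are approximately $130.41$, $121.71$, $122.22$ and $124$. So the two extreme types are already insufficient for 19 criteria.

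**Example 5.** For $m=2$ we have $p=(3/7,4/7)$ and $T=7$. We show that for all $n\ge33$,
$$\mathrm{CI}_2(n)=\frac12\Big\lfloor\frac{12n-4}7\Big\rfloor-\begin{cases}\frac12&\text{if }n\equiv1\pmod7,\\0&\text{otherwise.}\end{cases}\tag{7}$$
Here $K\subseteq\{1,2,4\}$, and
$$f(1)=1+\tfrac12n_{1,2}+\tfrac32n_{2,2},\qquad f(2)=(2\sqrt2-2)n_{1,1}+n_{2,2},\qquad f(4)=2+2n_{1,1}+n_{1,2}.$$
Let $z=\min\{f(1),f(4)\}\ge\epsilon^*$. Since $2f(1)$ and $2f(4)$ are integers, the number
$$12n-4-14z=8(f(1)-z)+6(f(4)-z)+2n_{1,2}$$
is a nonnegative integer different from 1. This gives the upper bound in (7). For $n=33,\ldots,39$, the bound is attained by the following values of $(n_{1,1},n_{1,2},n_{2,2})$:
$$(13,0,18),\ (13,1,18),\ (14,0,19),\ (14,0,20),\ (15,0,20),\ (15,0,21),\ (15,1,21).$$
Adding $(3,0,4)$ raises each of $f(1),f(2),f(4)$ by at least 6, so the bound is attained for all larger $n$.

## 5 Conclusions and Future Directions

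We have described the worst cases of the taxicab BWM for both ambiguity and inconsistency. The possible optimal ratio sets are completely classified, and every component after the first is a perfect square. The CI has an explicit growth rate, and the extremal systems have a unique limiting composition, which makes all squares from $1$ to $m^2$ nearly optimal.

Some questions remain. We have not computed the periodic term or an explicit $n_0$ for $m\ge3$. The construction in Theorem 2 may use many criteria, and the smallest number needed for a given set is unknown. In view of Example 1, it would also be useful to know the smallest CR at which $\Omega$ can be disconnected.

## 6 Appendix

**Proof of Theorem 1.**

Fix $x=w_B/w_W$. The ratios $w_i/w_W$, $i\in D$, can be chosen independently. For a criterion of type $(a,b)$ we must minimize $\varphi(v)=|x/v-a|+|v-b|$ over $v>0$. Both terms increase strictly as $v$ moves away from the interval with endpoints $b$ and $x/a$, so all minimizers lie in this interval.

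If $x<ab$, then $\varphi(v)=a+b-v-x/v$ on the interval. This is strictly concave, with endpoint values $(ab-x)/b$ and $(ab-x)/a$. The minimum is $f_{a,b}(x)$. It is attained twice if $a=b$, and once otherwise.

If $x\ge ab$, then $\varphi(v)=v+x/v-a-b$ on $[b,x/a]$. Since $\sqrt x\le x/a$, the unique minimizer is $\max\{b,\sqrt x\}$, and the minimum is again $f_{a,b}(x)$.

Hence $f(x)$ is the least total deviation for the ratio $x$. By (2), $f$ decreases strictly on $(0,1]$ and increases strictly on $[m^2,\infty)$. All the assertions follow. ∎

**Proof of Proposition 1.**

If $x\notin K$, then by (2) every summand of $f$ is concave near $x$. A concave function with a minimum at an interior point of an interval is constant on that interval. So if $x\in\Omega\setminus K$, then $f$ is constant near $x$, and $x$ is interior to $\Omega$. If $x\ge\beta^2$, a summand with $b_i=\beta$ would make $f$ strictly concave immediately to the right of $x$, a contradiction. ∎

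**Proof of Proposition 2.**

Let $\nu(z)$ be the number of $i\in D$ with $b_i^2<z$. By (1), $f(z)-2\nu(z)\sqrt z$ is rational for every positive integer $z$.

Put $U=\nu(y)\sqrt y$ and $V=\nu(x)\sqrt x$. Since $f(x)=f(y)$, the number $U-V$ is rational. It is positive, because $y>x$, $\nu(y)\ge\nu(x)$ and $\nu(y)\ge1$. Hence $U+V=(U^2-V^2)/(U-V)$ is rational, and so are $U$ and $V$. Thus $\sqrt y$ is rational. If $x>\beta^2$, then $\nu(x)\ge1$, so $\sqrt x$ is rational as well. ∎

**Proof of Theorem 2.**

*Necessity.* By (1), $f$ is convex on $(0,\beta^2]$. So $I=\Omega\cap(0,\beta^2]$ is empty or a closed interval, possibly a point. By Proposition 1, $\Omega\setminus I$ is contained in the finite set $K$.

Case 1: $I=[\ell,r]$. The points $\ell$ and $r$ are not interior to $\Omega$, so they belong to $K$. Every element of $K$ has a divisor in $[\beta,m]$, and $\beta\ge\lceil\sqrt r\,\rceil$. This gives condition 1. The derivative of $f$ jumps upward by at least 2 at $m$, which gives condition 2. By Proposition 2 with $x=r$, every point of $\Omega\setminus I$ is a square $s^2$ with $\beta<s\le m$. This gives condition 3.

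Case 2: $I$ is empty. Take $\ell=r=\min\Omega$. This number has the form $ab$ with $a\le b\le m$, so conditions 1 and 2 hold. If $\Omega$ has other points, then Proposition 2 shows that all its points, including $r$, are squares. So condition 3 holds.

*Sufficiency.* Let $Z=[\ell,r]\cup\{s_1^2,\ldots,s_k^2\}$ satisfy the three conditions, and put $c=\lceil\sqrt r\,\rceil$. Condition 1 implies $c\le\ell$ and $c\le m$.

Step 1: choice of types. Let $z_0<\cdots<z_h$ be the distinct numbers among $\ell,r,s_1^2,\ldots,s_k^2$. For each $j$, we choose a type $(a,b)$ with $ab=z_j$ and $b\ge c$, and write $\phi_j=f_{a,b}$. If $z_j\in\{\ell,r\}$, we take for $b$ a divisor given by condition 1; then $a=z_j/b\le\sqrt r\le b$. If $z_j=s_i^2$, we take $(s_i,s_i)$. Put
$$\psi=f_{1,c}+2m\,\phi_0.$$

Each $z_j$ is either an integer at most $c^2$ or a perfect square. Hence $\psi$, $f_{1,m}$ and all the $\phi_i$ take rational values at every $z_j$. These functions are also affine on $[\ell,r]$, because $c\le\ell\le r\le c^2$ and $m\notin(\ell,r)$.

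Step 2: equalizing the values. For a function $g$ and $1\le j\le h$, define
$$\sigma_j(g)=\frac{g(z_j)-g(z_{j-1})}{z_j-z_{j-1}},\qquad\sigma_{h+1}(g)=0,\qquad\Delta_j(g)=\sigma_{j+1}(g)-\sigma_j(g).$$
Then $g(z_0)=\cdots=g(z_h)$ if and only if every $\Delta_j(g)$ vanishes. By (2),
$$\Delta_j(\phi_i)=0\ \ (i>j),\qquad\Delta_j(\phi_j)>0,\qquad\Delta_j(\phi_i)\le0\ \ (i<j).$$

We claim that $\Delta_j(\psi)<0$ for $1\le j\le h$. The function $\psi$ is concave and strictly increasing on $[\ell,\infty)$, which settles $j=h$. For $j<h$ we have $z_{j+1}>c^2$ by condition 3. So $\psi$ is concave but not affine on $[z_{j-1},z_{j+1}]$, and the claim follows.

Consequently, the recursion
$$\alpha_j\Delta_j(\phi_j)=-\Delta_j(\psi)-\sum_{1\le i<j}\alpha_i\Delta_j(\phi_i),\qquad j=1,\ldots,h,$$
defines positive rational numbers $\alpha_j$, and $g=\psi+\sum_{j=1}^h\alpha_j\phi_j$ takes the same value at every $z_j$. The same recursion with $f_{1,m}$ in place of $\psi$ gives rational numbers $\alpha_j'$, of either sign, such that $\tilde g=f_{1,m}+\sum_{j=1}^h\alpha_j'\phi_j$ takes the same value at every $z_j$. If $h=0$, the sums are empty. Both $g$ and $\tilde g$ are affine on $[\ell,r]$, so both are constant on $Z$.

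Step 3: growth away from $Z$. Consider an interval $[z_{j-1},z_j]$ other than $[\ell,r]$. Then $z_j>c^2$, so $g$ is concave but not affine on it, with equal values at the endpoints. Its value at the midpoint is therefore strictly larger, and its graph lies above the two chords joining the midpoint to the endpoints. By (2), the slope of $g$ is at most $-1$ on $(1,\ell)$ and at least 2 on $(z_h,m^2)$. Hence there is $\lambda>0$ such that
$$g(x)-g(\ell)\ge\lambda\operatorname{dist}(x,Z)\qquad(1\le x\le m^2).$$
Since $\tilde g$ is Lipschitz and constant on $Z$, there is also $\lambda'>0$ with $|\tilde g(x)-\tilde g(\ell)|\le\lambda'\operatorname{dist}(x,Z)$.

Step 4: construction of the PCS. Choose a rational $\eta$ with $0<\eta<\lambda/\lambda'$ and $\alpha_j+\eta\alpha_j'>0$ for all $j$. The set of minimizers of $g+\eta\tilde g$ on $[1,m^2]$ is exactly $Z$. This function is a combination of functions $f_{a,b}$ with positive rational coefficients, and one of its terms is $\eta f_{1,m}$.

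Multiply it by a positive integer that clears all denominators and exceeds $m/\eta$. Then use (3) to replace $m$ copies of $f_{1,m}$ by $|x-m|$. The result agrees on $[1,m^2]$ with the function (1) of a PCS. By Theorem 1, this PCS has $\Omega=Z$. ∎

**Proof of Proposition 3.**

Let $H=f_{a,a}+f_{b,b}-2f_{a,b}$. On $[1,a^2]$ we have $H(x)=(b-a)\big(1-\frac x{ab}\big)>0$. On $[b^2,\infty)$ we have $H=0$. Also $H(ab)\ge0$, since $f_{a,b}(ab)=0$.

On each of $[a^2,ab]$ and $[ab,b^2]$, the functions $f_{a,b}$ and $f_{b,b}$ are affine and $f_{a,a}$ is concave. So $H$ is concave there, with nonnegative endpoint values. Hence $H\ge0$. ∎

**Proof of Proposition 4.**

We use the relation $(4t+3)\pi_t=(4t+1)\pi_{t-1}$ throughout. From (6), $p_1=P_1>0$, and
$$p_t=\frac{4t}{16t^2-1}\cdot\frac{\pi_{m-1}}{\pi_{t-1}}\quad(2\le t\le m-1),\qquad p_m=\frac{2m}{4m-1}.$$
Also $0=Q_0<Q_1<\cdots<Q_{m-1}<2/3$. So $p$ and $q$ are positive probability vectors.

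*Statement 1.* For any real $y_1,\ldots,y_m$ and $1\le t\le m-1$, definition (1) gives
$$\sum_by_b\big(f_{b,b}((t+1)^2)-f_{b,b}(t^2)\big)=2\sum_{b\le t}y_b-(2t+1)\sum_{b>t}\frac{y_b}b.\tag{8}$$
Let $S_t=2P_t/(2t+1)=2\pi_{m-1}/((4t+3)\pi_t)$ for $1\le t\le m-1$. Then $S_{m-1}=p_m/m$, and for $2\le t\le m-1$,
$$S_{t-1}-S_t=\frac{\pi_{m-1}}{\pi_{t-1}}\Big(\frac2{4t-1}-\frac2{4t+1}\Big)=\frac{p_t}t.$$
Thus $S_t=\sum_{b>t}p_b/b$, and (8) vanishes for $y=p$. Hence $F(1)=F(4)=\cdots=F(m^2)$.

To find this common value, note that $3P_t/\pi_{m-1}=(t+1)/\pi_t-t/\pi_{t-1}$. The sum of these terms telescopes, and so
$$F(m^2)=2\sum_bp_b(m-b)=2\sum_{t=1}^{m-1}P_t=\frac23(m-\pi_{m-1})=\gamma_m.$$
Between consecutive squares, every $f_{b,b}$ is concave and $f_{1,1}$ is strictly concave. Therefore $F>\gamma_m$ there.

*Statement 2.* Let $E_t=2-3Q_t=2\pi_t/(4t+1)$ for $0\le t\le m-1$. For $1\le t\le m-1$ we have $(4t+3)E_t=(4t-3)E_{t-1}$, which gives
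$$t^2q_t=\frac{t^2}3(E_{t-1}-E_t)=t(t+1)E_t-(t-1)tE_{t-1}.$$
So $\sum_{t\le b}t^2q_t=b(b+1)E_b$ for $1\le b\le m-1$. Writing $G(b)=\sum_tq_tf_{b,b}(t^2)$, we obtain
$$G(b+1)-G(b)=\sum_{t\le b}q_t\Big(1+\frac{t^2}{b(b+1)}\Big)-2\sum_{t>b}q_t=3Q_b-2+E_b=0.$$
Hence $G$ is constant. Its value is $\sum_bp_bG(b)=\sum_tq_tF(t^2)=\gamma_m$. ∎

**Proof of Theorem 3.**

*Statement 1.* If $ab\ge m$, then $f_{a,b}(m)=a-m/b\le m-1$. If $ab<m$, then (2) gives
$$f_{a,b}(m)\le\int_1^mx^{-1/2}\,dx=2\sqrt m-2\le m-1.$$
So $\epsilon^*\le f(m)\le(n-2)(m-1)$ for every PCS. If all types are $(m,m)$, then $f(x)=|x-m|+(n-2)(m-x/m)$ on $[1,m^2]$. For $n-2\le m$, this is minimized at $x=m$, and equality holds.

*Statement 2, upper bound.* For $a<b$, put $\rho_{a,b}=\gamma_m-\sum_tq_tf_{a,b}(t^2)$. Propositions 3 and 4 give $\rho_{a,b}>0$. Averaging (4) at $x=t^2$ with the weights $q_t$ gives
$$\sum_tq_t|t^2-m|=m(m-1)+\theta_m-m\gamma_m.$$
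Therefore every PCS satisfies
$$\Lambda_m(n)+\theta_m-\epsilon^*=\sum_tq_t\big(f(t^2)-\epsilon^*\big)+\sum_{a<b}n_{a,b}\,\rho_{a,b}.\tag{9}$$
All terms on the right are nonnegative, which proves the upper bound. Also $\theta_m\le2(m-1)Q_{m-1}<\frac43(m-1)$.

*Statement 2, lower bound.* Let $N=n-m-2$ and $R_b=\lfloor NP_b+\frac12\rfloor$, so that $0=R_0\le\cdots\le R_m=N$. Take $R_b-R_{b-1}$ criteria of type $(b,b)$ for each $b$, and $m$ further criteria of type $(m,m)$. For $x\in[1,m^2]$, identity (4) and summation by parts give
$$f(x)\ge m(m-1)+NF(x)-\sum_{b=1}^{m-1}(R_b-NP_b)\big(f_{b+1,b+1}(x)-f_{b,b}(x)\big).$$

Write $x=t^2$ with $t$ real. As a function of real $b$, the value $f_{b,b}(x)$ decreases from $2(t-1)$ to 0 on $[1,t]$. On $[t,m]$ it increases to $m-t^2/m\le2(m-t)$. Its total variation is thus at most $2(m-1)$. Since $|R_b-NP_b|\le\frac12$ and $F\ge\gamma_m$, we get $f(x)\ge\Lambda_m(n)-(m-1)$.

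*Statement 3.* Here $|D|=m+1$. If some $a_ib_i<m$, the estimates in statement 1 give $f(m)\le m(m-1)+2\sqrt m-2$. Otherwise, let $x=\min_ia_ib_i\ge m$. One criterion contributes 0 to $f(x)$, and each of the other $m$ contributes $a_i-x/b_i\le m-x/m$. Hence $f(x)\le(x-m)+(m^2-x)=m(m-1)$. ∎

**Proof of Theorem 4.**

Consider the probability measures on $[1,m]$ with distribution functions
$$P(t)=\tfrac12\sqrt{t/m},\qquad Q(t)=\tfrac23-\tfrac16t^{-3/2}\qquad(1\le t<m),$$
and $P(m)=Q(m)=1$. Their only atoms are at 1 and $m$. For $1<t<m$ and $1<b<m$, direct integration gives
$$\int_{(t,m]}\frac{dP(s)}s=\frac1{2\sqrt{mt}},\qquad\int_{[1,b]}s^2\,dQ(s)=\frac{\sqrt b}2.$$
The functions $\bar F(t)=\int f_{b,b}(t^2)\,dP(b)$ and $\bar G(b)=\int f_{b,b}(t^2)\,dQ(t)$ are continuous on $[1,m]$. In the interior,
$$\bar F'(t)=2P(t)-\frac{2t}{2\sqrt{mt}}=0,\qquad\bar G'(b)=3Q(b)-2+\frac{\sqrt b}{2b^2}=0.$$
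So both are constant, and by Fubini's theorem the two constants are equal. Their value is
$$\bar\gamma=\bar F(m)=2\int_1^mP(t)\,dt=\tfrac23\big(m-m^{-1/2}\big).$$

For any PCS with real entries, Proposition 3 and identity (4) give
$$\epsilon^*\le\int f(t^2)\,dQ(t)\le m(m-1)+\bar\gamma(n-m-2)+2\int\max\{m-t^2,0\}\,dQ(t).$$
The last term is at most $\frac43(m-1)$, because $Q$ gives mass less than $2/3$ to $[1,m)$.

For the lower bound, let $N=n-m-2$ and $R(b)=\lfloor NP(b)+\frac12\rfloor$. This function is nondecreasing, right-continuous and integer-valued, with $R(m)=N$. So there are $b_1,\ldots,b_N\in[1,m]$ of which exactly $R(b)$ are at most $b$, for every $b\in[1,m]$. Take criteria of types $(b_j,b_j)$, and $m$ further criteria of type $(m,m)$. For $x\in[1,m^2]$, identity (4) and integration by parts give
$$f(x)\ge m(m-1)+N\bar\gamma-\int_1^m\big(R(b)-NP(b)\big)\frac{\partial f_{b,b}(x)}{\partial b}\,db.$$
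By the total variation bound in the preceding proof, the integral is at most $m-1$. ∎

**Proof of Theorem 5.**

All $O(1)$ terms below depend only on $m$.

*Statement 1.* For an extremal PCS, the left side of (9) is $O(1)$ by Theorem 3. The terms on the right are nonnegative, and the numbers $q_t$ and $\rho_{a,b}$ are positive. Hence
$$n_{a,b}=O(1)\ \ (a<b),\qquad f(t^2)-\epsilon^*=O(1)\ \ (1\le t\le m).\tag{10}$$
Put $y_b=n_{b,b}-p_bn$. By (10) and Proposition 4, the sum $\sum_by_b$ and the $m-1$ linear forms in (8) are all $O(1)$. It therefore suffices to show that these $m$ forms vanish together only at $y=0$.

Suppose that the forms (8) vanish, that is,
$$\frac2{2t+1}\sum_{b\le t}y_b=\sum_{b>t}\frac{y_b}b\qquad(1\le t\le m-1).$$
If $y_1=\cdots=y_{t-1}=0$ with $2\le t\le m-1$, then subtracting equation $t$ from equation $t-1$ gives $-2y_t/(2t+1)=y_t/t$, so $y_t=0$. If $y_1=\cdots=y_{m-1}=0$, then the last equation gives $y_m=0$. Thus a solution is determined by $y_1$, and so it is a multiple of the solution $p$. The further condition $\sum_by_b=0$ forces $y=0$.

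*Statement 2.* The first assertion is contained in (10). For large $n$, statement 1 gives $n_{1,1}\ge1$. Then $\beta=1$, and $\Omega\subseteq K$ by Proposition 1.

Statement 1 also gives $f(x)=nF(x)+O(1)$ on $[1,m^2]$. For each of the finitely many nonsquare integers $x$ in this range, $F(x)>F(1)$ by Proposition 4. So $f(x)>f(1)$ for large $n$, and $\Omega$ consists of squares. By (1), $m!\,f(t^2)$ is an integer for every $t=1,\ldots,m$. Hence $m!\,\mathrm{CI}_m(n)$ is an integer for all large $n$.

*Statement 3.* Add $Tp_b$ criteria of type $(b,b)$, for each $b$, to an extremal PCS with $n$ criteria. This increases $f$ by $TF\ge T\gamma_m$ on $[1,m^2]$. So $\mathrm{CI}_m(n+T)\ge\mathrm{CI}_m(n)+\gamma_mT$.

The sequence $\mathrm{CI}_m(n)-\gamma_mn$ is therefore nondecreasing on each residue class modulo $T$. It is bounded by Theorem 3. Since $\gamma_m$ is rational, the proof of statement 2 shows that its terms are eventually rational numbers with a fixed common denominator. Hence it is eventually constant on each residue class. ∎
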